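\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ls}{l_{\mathrm{s}}}
\newcommand{\ld}{l_{\mathrm{d}}}
\newcommand{\ds}{d_{\mathrm{s}}}
\newcommand{\dd}{d_{\mathrm{d}}}
\newcommand{\tc}{\theta_{\mathrm{c}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Acc}{\operatorname{Acc}}

\title{\bf A Sharp Threshold for the Emergence of Communities\\ in Gossip Opinion Dynamics with Random Initial Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

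\begin{document}
\maketitle

\begin{abstract}
We ask when gossip opinion dynamics reveal the communities of a network although the initial opinions carry no information about them. The network has $n$ agents in two equal communities. It is drawn from a stochastic block model (SBM) of average degree $\omega(\log n)$, or from a regular SBM of any fixed degree $d\ge3$. There are no stubborn agents, the initial opinions are i.i.d.\ and bounded, and one snapshot is recorded at finite resolution after $O(n\log n)$ steps. We find the sharp threshold $\tc$ for the community bias $\theta$. If $\theta\le\tc$, no estimator does better than guessing. If $\theta>\tc$, the communities appear abruptly at step $n\log n/(2(\theta-\tc))$, and we determine the limiting opinion distribution and the optimal accuracy. In the SBM, recovery is possible exactly when links within communities are more than three times as likely as links between them. In the regular SBM, $\tc$ equals the Kesten--Stigum bound if $d\le10$ and is strictly larger if $d\ge11$.
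\end{abstract}

\section{Introduction}
People who talk mostly within their own group tend to acquire similar opinions. This suggests that the groups of a social network can be read off from opinions, without observing any link. In the gossip model, one random pair of neighbors meets at each step and averages its opinions. Averaging smooths the opinions within each community, but the random order of the meetings keeps producing new fluctuations. Both the gap between the communities and these fluctuations decay exponentially. This paper determines which of the two prevails.

\subsection{Related Work}
Sharp thresholds for community detection from an observed graph are surveyed in~\cite{abbe}. For detection from opinions, the paper~\cite{schaub} uses snapshots of many independent trajectories, and~\cite{xhfj} uses time averages of a gossip process excited by stubborn agents. Our starting point is the work of Xing and Johansson~\cite{xj}, which builds on~\cite{xjt} and proposes to cluster a single transient gossip state over an SBM. Their guarantee for this method assumes that the ratio $\ls/\ld$ of the link probabilities within and between communities is $\omega(\log n)$, that the initial community averages differ, and that stubborn agents have a weak but nonzero influence. They suggest that stubborn agents may be unnecessary.

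In distributed computing, synchronous averaging from a random start is known to detect communities because it is a power method~\cite{place}. For pairwise averaging, Becchetti et al.~\cite{meet} obtain community-sensitive labels on regular block models in which the ratio of internal to external degree is at least of order $\log^2n$. Denser cuts are handled in~\cite{meet,mmm} by protocols with small update steps. An observer of opinions cannot modify the update in this way.

Gossip without stubborn agents is also called the averaging process. Its moments are described by interacting random walks~\cite{al,qs}, a duality that we use. On random $d$-regular graphs, Caputo, Quattropani, and Sau~\cite{cqs} computed the decay rate of its \emph{expected} squared distance to consensus, and discovered a transition at $d=10$. The constant $\tc$ in~\eqref{eq:tc}, including its limit $1/2$ for large $d$, is their constant $\gamma_d$. Our results show that it is a threshold for inference from a single realization. Yao and Zhang~\cite{yz} proved $L^1$ cutoff on the same graphs. Two of our ideas have relatives elsewhere. The resolvent calculation resembles the analysis of stochastic gradient descent in~\cite{sgd}. The comparison of second and third moments is suggested by the inelastic Maxwell model~\cite{bk}, which includes gossip on the complete graph.

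\subsection{Contributions}
We solve the single-snapshot problem for i.i.d.\ bounded initial opinions, no stubborn agents, finite resolution, and $O(n\log n)$ steps, in the two block models defined below. Theorem~\ref{thm:no} shows that every estimator fails at or below an explicit threshold, and also above it before an explicit time. Theorem~\ref{thm:yes} shows that after this time the opinions have an explicit positive correlation with the communities, and that Algorithm~\ref{alg} has optimal accuracy.

In the SBM of degree $\omega(\log n)$ the threshold is $\ls=3\ld$, however dense the network is. In the regular SBM of degree at most $10$, one snapshot is informative whenever the community eigenvalue separates from the bulk of the spectrum.

Expected squared norms do not suffice for the converse. They could be dominated by rare trajectories, and they say nothing about nonlinear estimators. We construct a cubic Lyapunov function from the size of the subtree spanned by three agents, and use it to show that disagreement never concentrates on a few agents during the relevant period. It follows that all smooth empirical statistics of the opinions are nearly deterministic, and hence equal in the two communities.

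\subsection{Outline}
The models are given in Section~\ref{sec:pre} and the problem in Section~\ref{sec:prob}. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:num} evaluates them in examples, and Section~\ref{sec:end} lists open questions.

\smallskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_p$ for the $\ell^p$ norm, $\one$ for the all-one vector, $e_i$ for the coordinate vectors, and $a_+=\max\{a,0\}$. Limits are taken as $n\to\infty$ unless stated otherwise, and w.h.p.\ means with probability tending to one. The symbols $O_P$ and $o_P$ denote orders in probability. Positive constants $c,C$ may change from line to line.

\section{Preliminaries}\label{sec:pre}
\subsection{Two-Community Block Models}
Let the label vector $\sigma\in\{\pm1\}^n$ be uniform subject to $\sum_i\sigma_i=0$. The graph $G$ has edge set $\cE$ and adjacency matrix $A$.

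\begin{defn}[SBM]
Each pair $\{i,j\}$ is an edge independently, with probability $\ls$ if $\sigma_i=\sigma_j$ and $\ld$ otherwise. Set $d=n(\ls+\ld)/2$, $\theta=(\ls-\ld)/(\ls+\ld)$, and $\rho=0$.
\end{defn}

\begin{defn}[Regular SBM]
Let $4$ divide $n$. Take $\ds$ uniform perfect matchings inside each community and $\dd$ uniform perfect matchings between the communities, all independent, and condition their union to be a simple graph. Set $d=\ds+\dd$, $\theta=(\ds-\dd)/d$, and $\rho=2\sqrt{d-1}/d$.
\end{defn}

\begin{rmk}
We call $\theta$ the bias. The second model is the matching version of the one in~\cite{brito}. In that model $\rho$ is the Kesten--Stigum bound: the eigenvalue $\theta$ of $A/d$, whose eigenvector is $\sigma$, lies outside the limiting bulk spectrum exactly when $\theta>\rho$.
\end{rmk}

\subsection{Gossip Model}
The graph is sampled once. At each step an edge $e=\{i,j\}$ is chosen uniformly, independently of the past, and the opinions $X(k)\in\mathbb{R}^n$ are updated by
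\[
X(k+1)=P_eX(k),\qquad P_e=I-\tfrac12b_eb_e^\tp,\qquad b_e=e_i-e_j .
\]

\section{Problem Formulation}\label{sec:prob}
Fix a deterministic step $k=k(n)$. Let $\hat X$ be $X(k)$ shifted and scaled so that $\sum_i\hat X_i=0$ and $\|\hat X\|^2=n$, with $\hat X=0$ at consensus. The observer sees $\hat X$ at resolution $\nu\in(0,1]$ through unbiased rounding:
\[
Y_i=\lfloor\hat X_i/\nu+U_i\rfloor,\qquad U_i\ \text{independent and uniform on }[0,1].
\]
Thus $\PP\{Y_i=j\mid\hat X\}=p_j(\hat X_i)$, where $p_j(x)=(1-|x/\nu-j|)_+$. An estimator $\hat\sigma\in\{\pm1\}^n$ is any function of $Y$ and the model parameters. As in~\cite{xj}, its accuracy is the fraction of correct labels up to a swap:
\[
\Acc(\hat\sigma)=\frac12+\frac{|\ip{\hat\sigma}{\sigma}|}{2n}.
\]

\emph{Problem:} Find the parameters and steps for which an accuracy bounded away from $1/2$ is achievable, and find the best accuracy.

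\section{Threshold, Detection Algorithm, and Performance}\label{sec:main}
\begin{asmp}\label{asmp}
(i) Either $G$ is an SBM with $d=\omega(\log n)$ and fixed $\theta\in(0,1)$, or it is a regular SBM with fixed $\ds>\dd\ge1$.
(ii) The initial opinions are i.i.d.\ with a fixed, bounded, nondegenerate law, and are independent of $(\sigma,G)$.
(iii) $k=O(n\log n)$.
\end{asmp}

\begin{rmk}
The constant in (iii) is arbitrary. After $\omega(n\log n)$ steps the spectral gap forces all opinions to agree to within $n^{-\omega(1)}$.
\end{rmk}

Define
\begin{equation}\label{eq:tc}
\tc=\begin{cases}
1/2&\text{SBM},\\[2pt]
2\sqrt{d-1}/d&\text{regular SBM, }3\le d\le10,\\[2pt]
2\big/\big(3+\sqrt{(d-9)/(d-1)}\,\big)&\text{regular SBM, }d\ge11,
\end{cases}
\end{equation}
and, for $\theta>\tc$,
\[
k_*=\frac{n\log n}{2(\theta-\tc)}.
\]

\begin{thm}\label{thm:no}
Let Assumption~\ref{asmp} hold. Suppose that $\theta\le\tc$, or that $\theta>\tc$ and $k\le(1-\delta)k_*$ for a fixed $\delta\in(0,1)$. Then $\ip{\sigma}{\hat X}/n\to0$ in probability. If $\nu$ is fixed, or more generally $\nu=n^{-o(1)}$, then every estimator satisfies $\Acc(\hat\sigma)\to1/2$ in probability.
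\end{thm}

The proof is completed in Section~\ref{sec:pno}. To describe the other phase, we follow a unit mass that starts with label $+$.
\begin{itemize}
\item For the regular SBM, the mass starts at one vertex of the infinite tree in which each vertex has $\ds$ neighbors with its own label and $\dd$ with the other. Each edge averages the masses at its endpoints at rate $1/d$.
\item For the SBM, each piece of mass splits into two halves at rate $1$. One half keeps its label, and the other changes label with probability $(1-\theta)/2$.
\end{itemize}
Let $W_T$ be $e^{(1-\theta)T/2}$ times the difference between the masses labeled $+$ and $-$ at time $T$. This is a martingale of mean one. For $\theta>\tc$ set
\begin{equation}\label{eq:q}
q=\frac{\ls-3\ld}{\ls-\ld}\quad\text{(SBM)},\qquad
q=\frac{2-(d-1)\zeta(1-\zeta)}{1+\zeta}\quad\text{(regular SBM)},
\end{equation}
where $\zeta$ is the smaller root of $(d-1)\zeta^2-d\theta\zeta+1=0$.

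\begin{algorithm}[ht]
\caption{(Recovery from One Snapshot)}\label{alg}
\textbf{Input:} Snapshot $Y$, resolution $\nu$, model parameters with $\theta>\tc$.\\
\textbf{Output:} Label estimate $\hat\sigma$.
\begin{algorithmic}[1]
\STATE Let $\pi_j=\EE\,p_j(\sqrt q\,W)$ for $j\in\mathbb{Z}$, where $W=\lim_{T\to\infty}W_T$.
\STATE Set $\hat\sigma_i=1$ if $\pi_{Y_i}\ge\pi_{-Y_i}$, and $\hat\sigma_i=-1$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:yes}
Let Assumption~\ref{asmp} hold. Suppose that $\theta>\tc$ and $k\ge(1+\delta)k_*$ for a fixed $\delta>0$. Then $q>0$, and $W_T$ converges in $L^2$ to a variable $W$ with $\EE W^2=1/q$. Moreover:

(i) For a suitable random sign $\epsilon$, the empirical distribution of $\epsilon\sigma_i\hat X_i$ in each community converges in probability, in the $2$-Wasserstein distance, to the law of $\sqrt q\,W$. In particular, $(\ip{\sigma}{\hat X}/n)^2\to q$ in probability.

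(ii) For fixed $\nu$, the accuracy of Algorithm~\ref{alg} converges in probability to $(1+V)/2$, where
\[
V=\frac12\sum_j|\pi_j-\pi_{-j}|\ \ge\ \frac{q}{1+\nu^2/4}.
\]
Every estimator has accuracy at most $(1+V)/2+o_P(1)$.
\end{thm}

The proof is given in Section~\ref{sec:pyes}.

\begin{rmk}
The mechanism is as follows. At time $t=2k/n$, the fluctuations have squared norm about $ne^{-(1-\tc)t}$. The component along $\sigma$ starts as a chance imbalance and has squared norm about $e^{-(1-\theta)t}$. The two meet at $k_*$. From then on, meetings between the communities generate fluctuations in proportion to the signal, so the squared correlation settles at $q$. The limit does not depend on the initial law.
\end{rmk}

\section{Proofs}\label{sec:proofs}
\subsection{Typical Graphs and Continuous Time}
Except in Lemma~\ref{lem:exch}, we fix $\sigma$. We may assume that the initial opinions $Z_i$ have mean zero and variance one. Put
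\[
\lambda=1-\theta,\qquad\gamma=1-\tc,\qquad D=d-1,\qquad L=\frac1d\sum_{e\in\cE}b_eb_e^\tp .
\]
Fix a large constant $M$ and a sequence $\varepsilon_n$ that tends to zero slowly enough.

An SBM sample is \emph{typical} if three conditions hold. Each agent has $(1\pm\theta)d/2$ neighbors in its own and the other community, respectively, up to an error $\varepsilon_nd$. The number of edges is within $d\sqrt n$ of $nd/2$. The matrix $\Xi=A/d-(\one\one^\tp+\theta\sigma\sigma^\tp)/n$ has norm at most $\varepsilon_n$. These hold w.h.p.\ by the scalar and matrix Bernstein inequalities~\cite{vershynin}.

A regular SBM sample is \emph{typical} if the following three conditions hold. The norm of $A/d$ on $\{\one,\sigma\}^\perp$ is at most $\rho+\varepsilon_n$. Each ball of radius $1/\varepsilon_n$ contains at most one cycle. For each $j\le\log n$ there are at most $M(2d)^j$ cycles of length $j$.

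The first condition holds w.h.p.\ by~\cite[Theorem~2]{bc}. That theorem says that the nontrivial spectrum of a lift by independent uniform permutations and matchings converges in probability, in Hausdorff distance, to the spectrum of the universal cover. Here the cover is the $d$-regular tree. The other conditions follow from first moments: the expected number of $j$-cycles is $O(d^j)$, and that of subgraphs of a fixed size with more edges than vertices is $O(1/n)$. Conditioning on simplicity costs a constant factor, by the usual Poisson limit for double edges.

In both models $G$ is thus typical with probability $1-O(1/M)-o(1)$. We work on typical graphs, let $n\to\infty$, and finally let $M\to\infty$. All estimates are uniform over typical graphs, with constants that may depend on $M$. Expectations are conditional on $G$ unless stated otherwise.

On a typical graph there is a unit vector $u\perp\one$ with
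\begin{equation}\label{eq:u}
Lu=\lambda_nu,\qquad\lambda_n\to\lambda,\qquad\|u-\sigma/\sqrt n\|\to0,\qquad\alpha_n:=\|u\|_\infty^2=n^{-1+o(1)}.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\{\one,u\}^\perp$. The spectrum of $L$ on its range lies within $\rho+o(1)$ of $1$. In the regular SBM we simply take $u=\sigma/\sqrt n$. In the SBM, write $L=I-(\one\one^\tp+\theta\sigma\sigma^\tp)/n-\Xi'$, where $\|\Xi'\|=o(1)$ and $\Xi'$ has absolute row sums at most $3$. The Weyl and Davis--Kahan inequalities give everything except the bound on $\alpha_n$. That bound follows from
\[
u=\frac{\theta\ip{\sigma}{u}}{n}\sum_{j\ge0}\frac{(\Xi')^j\sigma}{(1-\lambda_n)^{j+1}},\qquad
\|(\Xi')^j\sigma\|_\infty\le\min\{3^j,\|\Xi'\|^j\sqrt n\},
\]
on splitting the sum at a suitable $j=o(\log n)$.

Now let each edge update at the rings of a Poisson clock of rate $1/d$. Let $\Phi_s$ be the product of the updates up to time $s$. Set $X_s=\Phi_sX_0$, where $X_0$ is $Z$ minus its average, and set $t=2k/n\le\tau\log n$ for a constant $\tau$. The norms $\|X_s\|$ and $\|X_s\|_\infty$ are nonincreasing, and $\EE\Phi_s=e^{-sL/2}$. By time reversal, $\Phi_s^\tp$ has the law of $\Phi_s$, so
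\begin{equation}\label{eq:dual}
\EE\ip{y}{X_s}^2=\EE\|\Phi_sy\|^2\qquad(y\perp\one).
\end{equation}
The generator is $\cG f(x)=d^{-1}\sum_e(f(P_ex)-f(x))$. For symmetric $H$,
\begin{equation}\label{eq:gen}
\cG(x^\tp Hx)=-x^\tp LHx+\frac1{4d}\sum_e(b_e^\tp Hb_e)\ip{b_e}{x}^2 .
\end{equation}

The number of updates by time $t$ is independent of the sequence of chosen edges, and differs from $k$ by $O(\sqrt n\log n)$ in mean. Starting from $x\perp\one$, the state after $j$ discrete steps has norm at most $\|x\|$ and mean $(I-dL/(2|\cE|))^jx$. Its mean squared distance from $x$ is therefore at most $Cj\|x\|^2/n$. Applying this from the earlier of the two steps gives, with $0/0=0$,
\begin{equation}\label{eq:depois}
\big\|\hat X/\sqrt n-X_t/\|X_t\|\big\|=O_P(n^{-1/5}).
\end{equation}

\subsection{Second Moments}
For fixed $z\in(0,1-\rho)$, let $H_z=\Pi L(L-z)^{-1}$, with the inverse taken on the range of $\Pi$. Then $\Pi\le H_z\le C\Pi$. Define a symmetric matrix with nonnegative entries, indexed by edges:
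\[
K(e,f)=\frac1{4d}\int_0^\infty e^{zs}\big(b_e^\tp\Pi e^{-sL/2}b_f\big)^2\,ds .
\]
Its row sums are $\kappa_e=b_e^\tp H_zb_e/4\in[0,C]$. Since $LH_z=zH_z+\Pi L$, formula~\eqref{eq:gen} gives
\begin{equation}\label{eq:Q}
\cG(x^\tp H_zx)=-z\,x^\tp H_zx+\lambda_n\ip{u}{x}^2+\frac1d\sum_e(\kappa_e-1)\ip{b_e}{x}^2 .
\end{equation}

In the SBM put $\kappa(z)=1/(2(1-z))$. In the regular SBM, define $\zeta=\zeta(z)\in(1/D,1/\sqrt D)$ and $\kappa(z)$ by
\begin{equation}\label{eq:zeta}
dz=(1-\zeta)(D-1/\zeta),\qquad
\kappa(z)=\frac12+\frac{(1-\zeta)(D\zeta-1)}{2(1+\zeta)}=1-\frac{2-D\zeta(1-\zeta)}{2(1+\zeta)} .
\end{equation}
Equivalently $d(1-z)=1/\zeta+D\zeta$, so $\zeta$ increases with $z$. If $d\le10$, then $D\zeta(1-\zeta)<2$ on the whole interval. If $d\ge11$, this quantity increases and crosses $2$ at $\zeta=(1-\sqrt{1-8/D})/2$, where $1-z=1/(2-\zeta)=\tc$. In particular $\tc>\rho$ for $d\ge11$. In all cases,
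\[
\kappa(z)<1\ \text{ for }z<\gamma,\qquad\kappa(z)>1\ \text{ for }\gamma<z<1-\rho .
\]
For $z<\gamma$ in the regular SBM we also have
\begin{equation}\label{eq:two}
D\zeta(1-\zeta)\le2,\qquad D\zeta\le3 .
\end{equation}
The second inequality follows from $D\zeta\le\sqrt D$ if $d\le10$, and from the first inequality and $\zeta\le1/3$ otherwise.

\begin{lem}\label{lem:K}
(i) For every $\eta>0$, all but $O(1)$ edges satisfy $|\kappa_e-\kappa(z)|\le\eta$.

(ii) If $z<\gamma$, there are constants $\eta,C>0$ and, for large $n$, a vector $\omega\in[1,C]^{\cE}$ such that $(1+\eta)K\omega\le\omega$ entrywise.
\end{lem}

\begin{proof}
In the SBM, $\kappa_e=\kappa(z)+o(1)$ uniformly in $e$, and we take $\omega=\one$.

In the regular SBM, let $A_j$ count the nonbacktracking walks of length $j$. The identity $\sum_jw^jA_j=(1-w^2)(I-wA+Dw^2I)^{-1}$ and Cauchy's estimate give, for each fixed $\xi>\sqrt D$ and large $n$,
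\begin{equation}\label{eq:nb}
\|A_j\Pi\|\le C\xi^j\qquad(j\ge0).
\end{equation}
At $w=\zeta$ we have $I-wA+Dw^2I=d\zeta(L-z)$. Hence
\[
\kappa_e=\frac12+\frac{D\zeta-1}{4(1+\zeta)}\sum_{j\ge0}\zeta^j\,b_e^\tp\Pi A_jb_e+o(1).
\]
By~\eqref{eq:nb}, the tail of this series is uniformly small. Removing $\Pi$ from a fixed term costs $O(1/n)$. Up to an arbitrarily small error, we may thus evaluate $\sum_j\zeta^jb_e^\tp A_jb_e$ in a large fixed ball around $e$. The ball has at most one cycle, so this series also has a uniformly small tail.

Group the walks between endpoints of $e$ by what remains after deleting an initial and a final traversal of $e$, when present. The empty remainder contributes $2(1-\zeta)$. A remainder of length $j\ge1$ contributes $\pm\zeta^j(1-\zeta)^2$, with the plus sign exactly when it is closed. In a tree there are no nonempty remainders, which proves (i). If $e$ lies on the cycle, there are no closed remainders. Otherwise there are at most two that wind $m$ times, each of length at least $3m$. Therefore every edge satisfies
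\begin{equation}\label{eq:cyc}
2\kappa_e-1\le(2\kappa(z)-1)\Big(1+\frac{\zeta^3}{1+\zeta+\zeta^2}\Big)+o(1).
\end{equation}

Let $d\le9$. Since $K$ increases with $z$, it suffices to treat $z$ near $\gamma$. Write $a=\sqrt D$. As $z\uparrow\gamma$, the main term in~\eqref{eq:cyc} tends to $(a-1)^2(a^2+1)/(a^3+a^2+a)$. This is less than one because $a(a^2+1)(3-a)>1$ for $\sqrt2\le a\le\sqrt8$. So $\omega=\one$ works.

Let $d\ge10$. Then $\zeta\le1/3$, and~\eqref{eq:cyc} gives $\kappa_e\le\kappa(z)+1/78+o(1)$. We absorb this excess using expansion. For adjacent edges $e\sim f$, the function $b_e^\tp\Pi e^{-sL/2}b_f$ has modulus $1-o(1)$ at $s=0$. Its derivative has modulus at most $1+1/d$, since $b_e^\tp Lb_e=2+2/d$. Thus $K(e,f)\ge1/(12(d+1))-o(1)$.

Let $J$ be the unsigned vertex-edge incidence matrix, so that $JJ^\tp=dI+A$. For a unit vector $\psi\in\mathbb{R}^{\cE}$, let $\psi'$ be its component orthogonal to $J^\tp\one$ and $J^\tp\sigma$. Then $\|\psi-\psi'\|_\infty=O(n^{-1/2})$. Summing over unordered pairs,
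\[
\sum_{e\sim f}(\psi_e-\psi_f)^2=2d-\|J\psi\|^2\ge\big((\sqrt D-1)^2-o(1)\big)\|\psi'\|^2 .
\]
Note that $(\sqrt D-1)^2/(12(d+1))\ge1/33$. Using (i), for every $\eta>0$,
\[
\psi^\tp K\psi=\sum_e\kappa_e\psi_e^2-\sum_{\{e,f\}}K(e,f)(\psi_e-\psi_f)^2
\le\kappa(z)+\eta+\Big(\frac1{78}-\frac1{33}\Big)\|\psi'\|^2+o(1).
\]
Since $K$ has nonnegative entries, $\|K\|\le\kappa(z)+o(1)$. For small $\eta$, the matrix $K'=(1+\eta)K$ has norm bounded away from one, and $h=(K'\one-\one)_+$ has bounded Euclidean norm by (i). Take $\omega=\one+(I-K')^{-1}h$.
\end{proof}

\begin{lem}\label{lem:up}
Fix $z\in(0,\gamma)$ with $z\ne\lambda$. For $x\perp\one$ and $s\le\tau\log n$,
\[
\EE\|\Phi_sx\|^2\le Ce^{-zs}\|x\|^2+Ce^{-\lambda_ns}\big(\ip{u}{x}^2+\alpha_n\|x\|^2\big).
\]
\end{lem}

\begin{proof}
With $\omega$ from Lemma~\ref{lem:K}, set
\[
L_\omega=\frac1d\sum_e\omega_eb_eb_e^\tp,\qquad H=\int_0^\infty e^{zs}\,\Pi e^{-sL/2}L_\omega e^{-sL/2}\Pi\,ds .
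\]
Then $\Pi\le H\le C\Pi$, $(LH+HL)/2=zH+\Pi L_\omega\Pi$, and $b_e^\tp Hb_e=4(K\omega)_e$. Write $m=\ip{u}{x}$, so that
\[
\ip{b_e}{x}^2\le(1+\eta)\ip{b_e}{\Pi x}^2+(1+1/\eta)m^2\ip{b_e}{u}^2 .
\]
Applying~\eqref{eq:gen} to $H$ and to $uu^\tp$ gives
\[
\cG(x^\tp Hx)\le-z\,x^\tp Hx+Cm^2,\qquad\cG(m^2)\le-\lambda_nm^2+C\alpha_n(x^\tp Hx+m^2).
\]
This system has nonnegative off-diagonal coefficients, so the expectations are bounded by the solution of the corresponding linear equations. The eigenvalues are $-z+O(\alpha_n)$ and $-\lambda_n+O(\alpha_n)$. Both spectral projections are bounded, and the first column of the second one is $O(\alpha_n)$. Since $\alpha_ns=o(1)$, the claim follows.
\end{proof}

Write $a\preceq b$ if $a\le C_\varepsilon n^\varepsilon b$ for every $\varepsilon>0$, uniformly over typical graphs and over times in $[0,t]$. \emph{From here to the end of Section~\ref{sec:pno} we assume the hypotheses of Theorem~\ref{thm:no}, except in Lemma~\ref{lem:exch}.} With $\Delta=(\theta-\tc)_+$, they give $e^{\Delta t}\le n^{1-\delta}$, where we take $\delta=1/2$ if $\Delta=0$. Define the norm
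\[
\|x\|_{(r)}^2=\|x\|^2+e^{\Delta r}\ip{u}{x}^2 .
\]
Taking $z$ close to $\gamma$ in Lemma~\ref{lem:up}, and using~\eqref{eq:u} and~\eqref{eq:dual}, we obtain for $x,y\perp\one$
\begin{gather}
\EE\|\Phi_rx\|^2\preceq e^{-\gamma r}\|x\|_{(r)}^2,\qquad\EE\ip{y}{X_s}^2\preceq e^{(\Delta-\gamma)s}\|y\|^2,\label{eq:m1}\\
\EE X_s(i)^2\preceq e^{-\gamma s},\qquad\EE\|X_s\|_{(t-s)}^2\preceq ne^{-\gamma s}.\label{eq:m2}
\end{gather}
Here $X_s(i)$ is the $i$th coordinate. By the second bound in~\eqref{eq:m1}, the last bound remains true if the norm is defined with any other unit vector orthogonal to $\one$ in place of $u$.

\begin{lem}\label{lem:low}
$\EE\|X_t\|^2\succeq ne^{-\gamma t}$.
\end{lem}

\begin{proof}
In the regular SBM with $d\le10$, Jensen's inequality gives $\EE\|X_t\|^2\ge\operatorname{tr}(\Pi e^{-tL})$. The graph has few short cycles, so its spectral distribution converges to the Kesten--McKay law~\cite{mckay}. For each $\varepsilon>0$, a positive fraction of the eigenvalues of $L$ therefore lie below $1-\rho+\varepsilon=\gamma+\varepsilon$.

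In the other cases take $z\in(\gamma,1-\rho)$. All but $O(1)$ edges have $\kappa_e\ge1$, so~\eqref{eq:Q} and~\eqref{eq:m2} give
\[
e^{zt}\,\EE X_t^\tp H_zX_t\ge n-2-n^{(z-\gamma)\tau+o(1)} .
\]
Now take $z$ arbitrarily close to $\gamma$.
\end{proof}

\subsection{Disagreement Does Not Localize}
\begin{lem}\label{lem:deloc}
There is $c>0$ such that, for large $n$, with probability at least $1-n^{-c}$,
\[
\|X_s\|_\infty^2+n^{-\delta}\|X_s\|^2\le n^{1-c}e^{-\gamma s}\qquad\text{for all }s\le t .
\]
\end{lem}

\begin{proof}
For $z\in(0,\gamma)$ we construct a function $N(x)\ge\|x\|_3^3$ that decays at rate $3z/2$ up to a small error. Throughout, $y$ denotes the vector with entries $|x_i|$, so that $|P_ex|\le P_ey$ entrywise.

\emph{Step 1: the SBM.} Take $N(x)=\|x\|_3^3$. Then
\[
\cG N\le-\big(\tfrac34-o(1)\big)N+\tfrac34\sum_iy_i^2\,(Ay/d)_i .
\]
Interpolation between $\ell^2$ and $\ell^\infty$ shows that $\Xi$ has norm $o(1)$ on $\ell^3$. Thus $\|Ay/d\|_3\le o(1)\|y\|_3+2n^{-1/6}\|y\|$. Since $z<1/2$, the H\"older and Young inequalities give
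\begin{equation}\label{eq:Nd}
\cG N\le-\tfrac32zN+Cn^{-1/2}\|x\|^3 .
\end{equation}

\emph{Step 2: three particles on the regular tree.} For a triple $\mathbf i=(i_1,i_2,i_3)$ of vertices, let $\ell(\mathbf i)$ be the least number of edges in a connected subgraph containing them. Put
\[
F(\mathbf i)=\zeta^{\ell(\mathbf i)}\ \text{ if }\ell(\mathbf i)\ge1,\qquad F(i,i,i)=2-\zeta .
\]
Let $\cA=d^{-1}\sum_e(P_e^{\otimes3}-I)$. It generates three particles that move as follows: when an edge rings, each particle on it independently chooses one of the two endpoints. We claim that on the $d$-regular tree
\begin{equation}\label{eq:super}
\cA F\le-\tfrac32zF .
\end{equation}
An edge that leaves the spanned subtree at a vertex holding $m$ particles increases $\ell$ with probability $1-2^{-m}$. A pendant edge of the subtree decreases $\ell$ when all particles on it choose its inner endpoint. If $\ell=1$, either endpoint will do. Counting these edges gives the following values.
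\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Configuration & $d\,\cA F/((1-\zeta)F)$\\\hline
three distinct vertices, not on a path & $-3D/2+3/(2\zeta)$\\
three distinct vertices on a path & at most $-(3D-1)/2+1/\zeta$\\
exactly two coincide, $\ell\ge2$ & $-5D/4+3/(4\zeta)$\\
exactly two coincide, $\ell=1$ & $-5D/4+1/(2\zeta)$\\
all three coincide & $-3d/(2(2-\zeta))$
\end{tabular}
\end{center}
By~\eqref{eq:zeta}, each entry has to be at most $-\frac32(D-1/\zeta)$. The first is an equality, and the second holds because $\zeta\le1$. The third and fourth follow from $D\zeta\le3$. The fifth is equivalent to $D\zeta(1-\zeta)\le2$. So~\eqref{eq:two} proves~\eqref{eq:super}.

\emph{Step 3: the regular SBM.} Let $R=\lfloor\log n/(20\log(2d))\rfloor$. Define $\ell$ and $F$ on $G$ by the same formulas. Let $F_R$ equal $F$ where $\ell\le R$ and zero elsewhere, and set
\[
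N(x)=\sum_{\mathbf i}F_R(\mathbf i)\,y_{i_1}y_{i_2}y_{i_3},\qquad\text{so that}\qquad
\cG N(x)\le\sum_{\mathbf i}\cA F_R(\mathbf i)\,y_{i_1}y_{i_2}y_{i_3}.
\]
One update changes $\ell$ by at most one, so only triples with $\ell\le R+1$ contribute. Let $B$ be the set of vertices whose ball of radius $R+3$ contains a cycle. The bound on cycle counts gives $|B|d^R\preceq(2d)^{4R}\le n^{1/5}$.

The triples with $i_1\in B$ contribute at most $Cd^R\|x\|^2\sum_{i\in B}|x_i|$ to $\cG N+\frac32zN$, by the Cauchy--Schwarz inequality. Those with $i_1\notin B$ and $\ell\le R$ contribute at most zero, by~\eqref{eq:super} and $F_R\le F$. Each remaining triple has $\cA F_R\le3\zeta^R$, and is joined to its median by three paths of total length $R+1$. By H\"older's inequality, these triples contribute at most
\[
3\zeta^R\sum_{j_1+j_2+j_3=R+1}\|A_{j_1}y\|_3\|A_{j_2}y\|_3\|A_{j_3}y\|_3 .
\]
The entries of $(I-\Pi)y$ are at most $2\|x\|/\sqrt n$ in modulus. Hence~\eqref{eq:nb} gives, for $j\le R+1$,
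\[
\|A_jy\|_3\le\big(C\xi^j+2d^jn^{-1/6}\big)\|x\|\le C\xi^j\|x\| .
\]
Write $\zeta\sqrt D=e^{-\chi}$ and choose $\xi=\sqrt D\,e^{\chi/2}$. The last contribution is then at most $CR^2e^{-\chi R/2}\|x\|^3$. With $c_1=\min\{1/4,\chi/(50\log(2d))\}$, we have shown that
\begin{equation}\label{eq:Nr}
\cG N\le-\tfrac32zN+\mathcal R,\qquad
\mathcal R(x)=Cn^{-c_1}\|x\|^3+Cd^R\|x\|^2\sum_{i\in B}|x_i| .
\end{equation}
By~\eqref{eq:Nd}, this also holds in the SBM, with $c_1=1/4$ and without the last term. In both models $N(X_0)\le n^{6/5}$ for large $n$.

\emph{Step 4: conclusion.} Choose $z<\gamma$ so that $3(\gamma-z)\tau<c_1$. In the SBM and for $d\ge11$ this is possible because $c_1$ stays bounded away from zero as $z\uparrow\gamma$. For $d\le10$ it is possible because $\gamma-z=\rho(\cosh\chi-1)=O(\chi^2)$, whereas $c_1$ is of order $\chi$.

Fix a small $\varepsilon>0$. By~\eqref{eq:m2}, Markov's inequality at integer times, and monotonicity, with probability $1-O(n^{-\varepsilon})$ we have $\|X_s\|^2\le n^{1+2\varepsilon}e^{-\gamma s}$ for all $s\le t$. The coordinate bound in~\eqref{eq:m2} controls the sum over $B$. So, again with probability $1-O(n^{-\varepsilon})$,
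\[
N(X_0)+\int_0^te^{3zs/2}\,\mathcal R(X_s)\,ds\le n^{3/2-c_1+5\varepsilon}.
\]
By~\eqref{eq:Nr}, the process $e^{3zs/2}N(X_s)$ minus the integral up to time $s$ is a supermartingale. Stop it when the last bound is reached and apply the maximal inequality. With probability $1-O(n^{-\varepsilon})$, for all $s\le t$,
\[
\|X_s\|_\infty^3\le N(X_s)\le n^{3/2-c_1+6\varepsilon}e^{-3zs/2}\le n^{3/2-c_1/2+6\varepsilon}e^{-3\gamma s/2}.
\]
Take $\varepsilon$ small compared with $c_1$ and $\delta$.
\end{proof}

\subsection{Empirical Statistics Are Nearly Deterministic}
\begin{lem}\label{lem:self}
Let $S(x)=\sum_iw_i\varphi(x_i)$, where $w\in[-1,1]^n$ and $\varphi\in C^2(\mathbb{R})$ are deterministic, $\varphi(0)=\varphi'(0)=0$, and $|\varphi''|\le1$. Let $a_n$ be any median of $f(G)=\EE\{S(X_t)\mid G\}$. There is $c>0$ such that, for large $n$ and uniformly in $w$ and $\varphi$,
\[
\PP\big\{G\text{ is typical and }|S(X_t)-a_n|>n^{1-c}e^{-\gamma t}\big\}\le n^{-c}.
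\]
Here the probability includes the randomness of $G$.
\end{lem}

\begin{proof}
Fix a typical $G$ and let $g_r(x)=\EE S(\Phi_rx)$. For $x,y\perp\one$, the assumptions on $\varphi$ and~\eqref{eq:m1} give
\[
|\ip{\nabla g_r(x)}{y}|\preceq e^{-\gamma r}\|x\|_{(r)}\|y\|_{(r)},\qquad
|y^\tp\nabla^2g_r(x)y|\preceq e^{-\gamma r}\|y\|_{(r)}^2 .
\]
Thus $v=v_r(x):=e^{\gamma r}\Pi\nabla g_r(x)$ satisfies $\|v\|\preceq\|x\|_{(r)}$, and $e^{\gamma r}|\ip{\nabla g_r(x)}{u}|\preceq n^{(1-\delta)/2}\|x\|_{(r)}$. If $y\perp\one$ and $\|y\|_1\le2$, then $|\ip{u}{y}|\preceq n^{-1/2}$ and $\|y\|_{(r)}\preceq1$. For such $y$ and real $h$, Taylor's formula yields
\begin{equation}\label{eq:incr}
e^{\gamma r}|g_r(x+hy)-g_r(x)|\preceq|h|\big(|\ip{v}{y}|+n^{-\delta/2}\|x\|_{(r)}+|h|\big).
\end{equation}
We apply this to each of the three sources of randomness.

\emph{The clocks.} The martingale $g_{t-s}(X_s)$ runs from $g_t(X_0)$ to $S(X_t)$. Use~\eqref{eq:incr} with $y=b_e$ and $h=-\ip{b_e}{X_s}/2$, together with $d^{-1}\sum_e\ip{b_e}{x}^2\le3\|x\|^2$. The predictable quadratic variation of the martingale is
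\[
\preceq\int_0^te^{-2\gamma(t-s)}\|X_s\|_{(t-s)}^2\big(\|X_s\|_\infty^2+n^{-\delta}\|X_s\|^2\big)\,ds .
\]
By Lemma~\ref{lem:deloc} and~\eqref{eq:m2}, it is at most $n^{2-c'}e^{-2\gamma t}$ outside an event of probability $n^{-c'}$, for some $c'>0$. Stopping at this level and applying Chebyshev's inequality gives $|S(X_t)-g_t(X_0)|\le n^{1-c'/4}e^{-\gamma t}$ with probability $1-O(n^{-c'/2})$.

\emph{The initial opinions.} Resampling $Z_i$ adds a bounded multiple of $e_i-\one/n$ to $X_0$. By the Efron--Stein inequality and~\eqref{eq:incr},
\[
e^{2\gamma t}\operatorname{Var}\big(g_t(X_0)\mid G\big)\preceq\EE\big\{\|v\|^2+n^{1-\delta}\|X_0\|_{(t)}^2+n\big\}\preceq n^{2-\delta}.
\]
The mean of $g_t(X_0)$ is $f(G)$, so Chebyshev's inequality applies again.

\emph{The graph.} Let $G'$ be a typical graph that differs from $G$ in at most $dm$ edges, where $m=C\sqrt n\log n$. Denote its generator and process by $\cG'$ and $X'$. Differentiating $\EE g_{t-s}(X'_s)$ in $s$ gives
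\[
f(G')-f(G)=\int_0^t\EE\,(\cG'-\cG)g_{t-s}(X_s')\,ds .
\]
The bounds~\eqref{eq:m2} hold for $X'$, also with the norm defined by $G$. Summing over the edges in which the graphs differ, we have
\[
\frac1d\sum_e\EE\ip{b_e}{X_s'}^2\preceq me^{-\gamma s},\qquad
\frac1d\sum_e\EE\ip{b_e}{v_{t-s}(X_s')}^2\preceq ne^{-\gamma s}.
\]
Hence~\eqref{eq:incr} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lip}
e^{\gamma t}|f(G')-f(G)|\preceq\sqrt{mn}+mn^{(1-\delta)/2}+m\preceq n^{3/4}+n^{1-\delta/2}.
\end{equation}

The typical graphs with $f\le a_n$ have probability at least $1/4$, and so do those with $f\ge a_n$. We use the following form of concentration of measure~\cite[Ch.~4]{ledoux}. In a product of $n$ probability spaces, or a product of boundedly many symmetric groups on at most $n$ points, a set of probability at least $c$ has a Hamming neighborhood of radius $\sqrt n\log n$ with probability at least $1-e^{-c''\log^2n}$ for large $n$.

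In the SBM, the $i$th coordinate is the set of neighbors $j<i$ of agent $i$, and typical degrees are at most $2d$. In the regular SBM, each matching is read off from a uniform permutation. In both models, outside an event of probability $O(e^{-c''\log^2n})$, a typical $G$ is within $dm$ edges of each of the two sets. Then~\eqref{eq:lip} also bounds $e^{\gamma t}|f(G)-a_n|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:no}}\label{sec:pno}
Define
\[
\Gamma(x)=\sum_{j\in\mathbb{Z}}\Big|\frac1n\sum_i\sigma_ip_j(x_i)\Big| .
\]
Since $\sum_j|p_j(a)-p_j(a')|\le2|a-a'|/\nu$, we have $|\Gamma(x)-\Gamma(x')|\le2\|x-x'\|/(\nu\sqrt n)$.

\begin{lem}\label{lem:exch}
For any $\theta$ and $k$, and for $\nu=n^{-o(1)}$, every estimator has $\Acc(\hat\sigma)\le(1+\Gamma(\hat X))/2+o_P(1)$.
\end{lem}

\begin{proof}
Here $\sigma$ and $G$ are random. The law of $(\sigma,Y)$ is invariant under relabeling the agents. Condition on $Y$ and on the sums $\Sigma_j=\sum_{i:Y_i=j}\sigma_i$. The labels are then arranged uniformly and independently within the level sets of $Y$. So $\ip{\hat\sigma}{\sigma}$ has conditional mean at most $\sum_j|\Sigma_j|$ in modulus, and conditional variance at most $2n$.

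Given $(\sigma,\hat X)$, each $\Sigma_j$ has mean $\sum_i\sigma_ip_j(\hat X_i)$ and variance at most $n$. The expected number of agents with $|Y_i|>n^{1/4}$ is $O(\sqrt n/\nu^2)$. Hence $\sum_j|\Sigma_j|=n\Gamma(\hat X)+o_P(n)$.
\end{proof}

Apply Lemma~\ref{lem:self} to $S(x)=\|x\|^2/2$, and put $\varsigma^2=2a_n/n$. This number is deterministic, and $\varsigma^2\succeq e^{-\gamma t}$ by Lemma~\ref{lem:low}. Thus $x=X_t/\varsigma$ satisfies $\|x\|^2/n=1+O_P(n^{-c})$. By~\eqref{eq:depois} and~\eqref{eq:m1},
\begin{equation}\label{eq:lin}
\|\hat X-x\|/\sqrt n=O_P(n^{-c}),\qquad\ip{\sigma}{x}/n=O_P(n^{-\delta/3}).
\end{equation}
This proves the first assertion. By Lemma~\ref{lem:exch}, it remains to show that $\Gamma(x)\to0$ in probability.

Fix $\eta\in(0,1)$. The terms with $|j|>1/(\eta\nu)$ contribute $O(\eta^2)$ to $\Gamma(x)$ w.h.p. In the other $n^{o(1)}$ terms, replace $p_j$ by its convolution $\tilde p_j$ with the $\mathcal N(0,\eta^2\nu^2)$ density. This changes the total by at most $2\eta$. We have $|\tilde p_j'|\le1/\nu$ and $|\tilde p_j''|\le\Lambda:=1/(\eta\nu^2)=n^{o(1)}$. Apply Lemma~\ref{lem:self} with $w=\sigma$ and
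\[
\varphi(a)=\frac{\varsigma^2}{\Lambda}\Big(\tilde p_j(a/\varsigma)-\tilde p_j(0)-\tilde p_j'(0)\,a/\varsigma\Big).
\]
A permutation that exchanges the communities preserves the law of $G$ and changes the sign of $f(G)$. So zero is a median. The constant part of $\tilde p_j$ contributes nothing because $\sum_i\sigma_i=0$, and its linear part is controlled by~\eqref{eq:lin}. A union bound now gives $|n^{-1}\sum_i\sigma_i\tilde p_j(x_i)|\le n^{-c}$ w.h.p., simultaneously for all these $j$. Thus $\Gamma(x)\le C\eta+o_P(1)$, and $\eta$ is arbitrary.\qed

\subsection{Proof of Theorem~\ref{thm:yes}}\label{sec:pyes}
Now $\lambda<\gamma$. Put $s_0=(1+\delta/2)\log n/(\gamma-\lambda)$ and $r=t-s_0\ge c\log n$. Fix $z\in(\lambda,\gamma)$ so close to $\gamma$ that $ne^{-zs_0}\le e^{-\lambda_ns_0}$ for large $n$. For $s\le t$ and $y$ in the range of $\Pi$, Lemma~\ref{lem:up} gives
\begin{equation}\label{eq:sup}
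e^{\lambda_ns}\,\EE\|\Phi_su\|^2\le C,\qquad
e^{\lambda_ns}\,\EE\|\Phi_sy\|^2\le C\big(e^{-(z-\lambda_n)s}+\alpha_n\big)\|y\|^2 .
\end{equation}
The process $e^{\lambda_ns/2}\ip{u}{\Phi_su}$ is a martingale. By~\eqref{eq:gen} and~\eqref{eq:sup},
\begin{equation}\label{eq:mart}
\EE\big(e^{\lambda_ns/2}\ip{u}{\Phi_su}-1\big)^2\le C\alpha_ns=o(1).
\end{equation}

\emph{Step 1: the signal is not too small.} Let $m=\ip{u}{X_{s_0}}$ and $w=e^{\lambda_ns_0/2}\Phi_{s_0}^\tp u$. Then $e^{\lambda_ns_0/2}m=\ip{w}{Z}$, and $w$ is independent of $Z$. By~\eqref{eq:sup} and~\eqref{eq:mart}, $\|w\|=O_P(1)$ and $\ip{w}{\sigma}/\sqrt n\to1$ in probability. If $\|w\|\le b$ and $\|w\|_1\ge3\sqrt n/4$, then at least $n/(16b^2)$ coordinates have $|w_i|\ge1/(2\sqrt n)$.

We use the Kolmogorov--Rogozin inequality~\cite[Ch.~III]{petrov}. Suppose that $j$ terms of a sum of independent variables each put mass at most $1-c$ on every interval of length $a$. Then the sum puts mass at most $C\eta/(a\sqrt{cj})$ on every interval of length $\eta\ge a$. Taking $a$ to be a small multiple of $n^{-1/2}$ gives $\PP\{|\ip{w}{Z}|\le\eta\mid w\}\le C_b\eta$ on the above event, for fixed $\eta$ and large $n$. Hence $e^{-\lambda_ns_0/2}/|m|=O_P(1)$.

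\emph{Step 2: the rest of the past is forgotten.} Lemma~\ref{lem:up} gives $\EE\|X_{s_0}\|^2\le n^{o(1)}e^{-\lambda_ns_0}$. So $\|X_{s_0}\|\le n^\varepsilon|m|$ w.h.p., for every $\varepsilon>0$. Let $\Phi'$ be the product of the updates in $(s_0,t]$. Apply the second bound in~\eqref{eq:sup} to $\Pi X_{s_0}/m$. Since $r\ge c\log n$,
\[
e^{\lambda_nr/2}\,\|X_t/m-\Phi'u\|\to0\quad\text{in probability}.
\]
Fix $T$ and write $\Phi'=\Psi_T\Phi''$, where $\Psi_T$ contains the updates in $(t-T,t]$. By~\eqref{eq:sup} and~\eqref{eq:mart}, $e^{\lambda_n(r-T)/2}\Phi''u=(1+o_P(1))u+y$, where $y$ is in the range of $\Pi$, is independent of $\Psi_T$, and has $\EE\|y\|^2\le C$. Using~\eqref{eq:sup} once more,
\begin{equation}\label{eq:local}
\big\|e^{\lambda_nr/2}X_t/m-e^{\lambda T/2}\Psi_T\sigma/\sqrt n\big\|\le o_P(1)+\beta_{n,T},\qquad
\limsup_n\EE\beta_{n,T}^2\le Ce^{-(z-\lambda)T}.
\end{equation}

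\emph{Step 3: the limiting distribution.} We have $(\Psi_T\sigma)_i=\ip{\Psi_T^\tp e_i}{\sigma}$, and $\Psi_T^\tp e_i$ is obtained by running the clocks backward from a unit mass at $i$. The number of agents reached is dominated by a Yule process of rate $2$. The same holds forward in time. So for two agents chosen uniformly from one community, the explorations have size $O_P(1)$ and are disjoint w.h.p.

In the regular SBM, the explorations stay w.h.p.\ inside balls that are trees. In the SBM, w.h.p.\ each ring brings in a new agent, whose label differs from its partner's with probability $(1-\theta)/2+o(1)$. In both cases they converge to independent copies of the process that defines $W_T$. By Chebyshev's inequality, the empirical law of the bounded variables $e^{\lambda T/2}\sigma_i(\Psi_T\sigma)_i$ in each community converges in probability to the law of $W_T$.

In particular $\EE W_T^2=\lim_ne^{\lambda T}\EE\|\Phi_T\sigma\|^2/n\le C$, by~\eqref{eq:sup}. So $W_T\to W$ in $L^2$, and $\EE W=1$. Let $T\to\infty$ in~\eqref{eq:local} and use~\eqref{eq:depois}. This proves (i) with $\epsilon=\operatorname{sign}m$ and with $1/\EE W^2$ in place of $q$.

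\emph{Step 4: the value of $\EE W^2$.} Apply~\eqref{eq:Q}, with $\lambda$ in place of $z$, to $x_s=\Phi_s\sigma/\sqrt n$ for $s\le T$. Since $\|x_s\|_\infty\le n^{-1/2}$, Lemma~\ref{lem:K}(i) and~\eqref{eq:mart} give
\[
\frac{d}{ds}\big(e^{\lambda s}\,\EE x_s^\tp H_\lambda x_s\big)=\lambda-(1-\kappa(\lambda))\,e^{\lambda s}\,\EE x_s^\tp Lx_s+o(1).
\]
By~\eqref{eq:gen} with $H=I$, we have $\EE x_s^\tp Lx_s=-2\frac{d}{ds}\EE\|x_s\|^2$. Integrate by parts on $[0,T]$ and let $n\to\infty$. The boundary terms are bounded uniformly in $T$ by~\eqref{eq:sup}, so
\[
\lambda T-2\lambda(1-\kappa(\lambda))\int_0^T\EE W_s^2\,ds=O(1).
\]
Dividing by $T$ and letting $T\to\infty$ gives $1/\EE W^2=2(1-\kappa(\lambda))$. This is the positive number $q$ in~\eqref{eq:q}.

\emph{Step 5: optimal accuracy.} By (i) and $p_j(-a)=p_{-j}(a)$, we have $\Gamma(\hat X)\to V$ in probability. Lemma~\ref{lem:exch} gives the upper bound. The frequencies of the value $j$ in the two communities converge to $\pi_j$ and $\pi_{-j}$, in an order determined by $\epsilon$. Thus Algorithm~\ref{alg} attains the bound. Finally, rounding is unbiased and has conditional variance at most $1/4$. By the Cauchy--Schwarz inequality,
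\[
\frac{q}{\nu^2}=\Big(\frac12\sum_jj(\pi_j-\pi_{-j})\Big)^2\le V\sum_jj^2\pi_j\le V\Big(\frac1{\nu^2}+\frac14\Big).
\]
This completes the proof.\qed

\section{Numerical Examples}\label{sec:num}
The table evaluates the formulas of Section~\ref{sec:main}. No simulation is involved.
\begin{center}
\begin{tabular}{l|ccccc}
Model & $\theta$ & $\rho$ & $\tc$ & $k_*/(n\log n)$ & Squared correlation\\\hline
SBM, $\ls=3\ld$ & $0.500$ & $0$ & $0.500$ & -- & $0$\\
SBM, $\ls=4\ld$ & $0.600$ & $0$ & $0.500$ & $5.00$ & $0.333$\\
SBM, $\ls=9\ld$ & $0.800$ & $0$ & $0.500$ & $1.67$ & $0.750$\\
Regular, $(\ds,\dd)=(7,1)$ & $0.750$ & $0.661$ & $0.661$ & $5.65$ & $0.631$\\
Regular, $(\ds,\dd)=(10,3)$ & $0.538$ & $0.533$ & $0.559$ & -- & $0$\\
Regular, $(\ds,\dd)=(11,2)$ & $0.692$ & $0.533$ & $0.559$ & $3.75$ & $0.522$
\end{tabular}
\end{center}
Although $\tc>\rho$ for every $d\ge11$, the smallest degree with an integer pair in the gap is $d=13$, with $(\ds,\dd)=(10,3)$. For this network the second eigenvector of $A$ gives all labels w.h.p., while a snapshot is no better than guessing.

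\section{Conclusion}\label{sec:end}
For gossip with i.i.d.\ bounded initial opinions and no stubborn agents, we determined when one finite-resolution snapshot taken within $O(n\log n)$ steps reveals two equal communities. The threshold, the emergence time, and the optimal accuracy were found for the SBM of degree $\omega(\log n)$ and for the regular SBM of every fixed degree. The converse makes no claim about exact real-valued observations or several snapshots. Also not covered are the critical window around $k_*$, stubborn agents, and the SBM of bounded average degree, where agents of low degree create additional slow modes.

\end{document}
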